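# Learning from Misheard Reports in Social Quilts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li and Tan show that agents who know only their local networks learn every signal as early as possible if the network is a social quilt, a tree of cliques. We ask whether this survives when each listener privately mishears each report by a normal error of size $\varepsilon$. Our agents receive a fresh normal signal every period. In a tree, the loss after $t$ periods is $O(\varepsilon^2t)$, for local and fully Bayesian agents alike. In every other social quilt, the local procedure diverges almost surely. Moreover, under every linear rule, including full Bayesian updating with a known network and known noise, some report misses the noiseless benchmark by an amount independent of $\varepsilon$ once in every $O(\log(1/\varepsilon))$ periods. In a large complete network, Bayesian agents recurrently lack nearly a whole period's signals. For complete networks of $n$ agents we also find the exact infimum of the steady-state loss over stable, stationary, anonymous linear rules that count one's own signals once. It amounts to a delay of about $\frac12\ln n$ periods.

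JEL: D83, D85

Keywords: locally Bayesian learning, social quilts, communication noise, robustness.

## 1 Introduction

People who attend the same meeting rarely leave with exactly the same record of it. This matters when they try to avoid double counting. To tell what is new in a colleague's opinion, one subtracts what the group already knew, and each listener must subtract her own version of it.

Li and Tan (2016, 2020) turn this subtraction into a learning procedure that requires knowledge of one's local network only. In a social quilt the outcome is *strongly Bayesian*: each agent's posterior contains, exactly once, every signal that has had time to reach her. They read this as an informational advantage of cliques, whose members all hear the same reports. We ask what happens when the members hear almost the same reports.

Consider a committee of one hundred. Each member draws a new signal every period and announces her posterior. Without noise, everyone learns the other 99 signals one period later. Now let each announcement be misheard by a millionth of a signal's standard deviation. Let the members be fully Bayesian, with perfect recall and exact knowledge of the noise distribution. We show that in at least one period out of every ten, each member's posterior precision falls short of the noiseless one by more than 65 signals.

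The crux is that a member of a clique of size $k$ subtracts the old information $k-1$ times. Any discrepancy between her version of it and her neighbors' is therefore multiplied by $-(k-1)$ in each period. One might expect a better rule to avoid this. We show that no linear rule can do so while keeping all reports close to the strongly Bayesian ones.

We work in the normal-linear model, with fresh signals in every period and independent normal errors of size $\varepsilon$ on each directed link. We first compute the loss of the local procedure in every social quilt. It grows linearly in time in a tree and exponentially otherwise.

Next, we show that the same line divides the social quilts for fully Bayesian agents. In a tree their loss is $O(\varepsilon^2t)$. If the largest clique has size $\omega\ge3$, no linear rule keeps all losses small for much longer than $\log(1/\varepsilon)/\log(\omega-1)$ consecutive periods. This holds even if a planner chooses different, time-varying rules for different agents.

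We then measure the cost in a complete network of $n\ge3$ agents, for linear rules that treat agents alike and count each agent's own signals once. Every such rule recurrently loses $n-O(\sqrt n)$ signals. If the rule is also stationary and does not amplify noise exponentially, its steady-state loss is at least
$$\frac{n^2}{4(n-1)}\Big(1+2\ln\frac n2\Big)-(n-1),$$
and this bound is exact. Finally, we give two remedies for complete networks: an occasional round of plain averaging, and a single agent who leans against her own newest signal.

The closest earlier work, besides Li and Tan's, concerns Gaussian learning from exactly observed estimates. Mossel, Olsman and Tamuz (2016) show that Bayesian agents efficiently aggregate one initial round of signals. With a moving state, Frongillo, Schoenebeck and Tamuz (2011) show that remembering one extra number yields perfect learning in a complete network. Dasaratha, Golub and Hak (2023) show that agents with bounded memory can aggregate poorly when their signals are equally precise, and that diverse signals help. Our second remedy borrows their insight that unequal weights on new signals allow old information to be filtered out. Our failure, however, needs neither a moving state nor bounded memory.

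Our paper is also related to work on noisy communication. Errors accumulate under repeated averaging (Xiao, Boyd and Kim 2007; Banerjee and Compte 2024). Jackson, Malladi and McAdams (2026) show that uncertainty about the noise prevents learning along long chains. Salahshour et al. (2026) distinguish noise that is private to a receiver from noise that is shared. Here the noise is private, its distribution is known, and it causes a nonvanishing loss among direct neighbors.

The underlying obstacle is a filter whose causal inverse is unstable. Such filters are known to limit feedback control (Kwakernaak and Sivan 1972; Freudenberg and Looze 1985) and to confound inference in rational expectations models (Rondina and Walker 2021). We show that the strongly Bayesian benchmark is itself such a filter in every quilt that contains a triangle. Our exact bound solves an extremal problem for zero-free analytic functions, and the extremal function has the exponential factor familiar from that subject (Hummel, Scheinberg and Zalcman 1977).

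Section 2 sets up the model. Section 3 studies the local procedure, Section 4 arbitrary linear rules, and Section 5 complete networks. Section 6 presents the remedies and concludes. All proofs are in the Appendix.

## 2 Learning from misheard reports

### 2.1 Model setup

There are $n\ge2$ agents in a connected undirected network. Let $N_i$ be the set of $i$'s neighbors and $d(ij)$ the distance between $i$ and $j$. Throughout, the network is a *social quilt*: any two agents on a common cycle are linked.

Call a maximal clique a *group*. Each link $ij$ lies in exactly one group, whose size we denote by $k_{ij}$. Let $\omega$ be the largest group size, so that the network is a tree if and only if $\omega=2$. We use the following standard property of these networks.

**Q**: Fix an agent $m$. Every group has exactly one member closest to $m$, and its other members are one step farther. An agent $i\ne m$ is the closest member in all but exactly one of her groups.

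The state $s\in\mathbb R$ has a flat prior. In each period $t=0,1,\dots$, agent $i$ observes $x^i_t=s+z^i_t$ and announces a report $r^i_t$. From her neighbor $j$ she hears
$$\hat r^{ij}_t=r^j_t+\varepsilon\xi^{ij}_t,$$
which she can use from period $t+1$ on. All the $z^i_t$ and $\xi^{ij}_t$ are independent standard normal variables. We also write $\hat r^{ii}_t=r^i_t$.

A normal posterior is reported as its precision times its mean. Precisions are deterministic in this model, and we take them to be heard correctly. The strongly Bayesian report is then
$$q^i_t=\sum_j\ \sum_{\tau\le t-d(ij)}x^j_\tau .$$
Its precision $\bar\pi^i_t$ is the number of terms in this sum. Agent $i$'s *loss* is
$$\lambda^i_t=\operatorname{Var}(r^i_t-q^i_t\mid s).$$

Under a *linear rule*, each $r^i_t$ is a linear combination of $i$'s signals through period $t$ and the reports she heard before period $t$. The coefficients are deterministic, but they may depend on the agent, the date, the whole network and $\varepsilon$. Two linear rules are of special interest.

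**The local procedure.** This is Li and Tan's procedure, applied by each agent to what she hears. For each of her groups $C$, agent $i$ holds a second-order estimate $b^{iC}_t$, the report she expects from a member who has no outside news. She treats any departure from it as new information. Starting from $r^i_0=x^i_0$ and $b^{iC}_0=0$,
$$r^i_{t+1}=r^i_t+x^i_{t+1}+\sum_{C\ni i}\ \sum_{j\in C\setminus i}\big(\hat r^{ij}_t-b^{iC}_t\big),\qquad b^{iC}_{t+1}=r^i_t+\sum_{j\in C\setminus i}\big(\hat r^{ij}_t-b^{iC}_t\big).\tag{1}$$
Precisions follow the same recursion without noise, and so equal $\bar\pi^i_t$.

**Fully Bayesian agents.** The network, the noise distribution and everyone's behavior are common knowledge. Each agent remembers everything and reports her true posterior, whose precision we denote by $\pi^i_t$.

### 2.2 Remarks and an illustrating example

Regard a linear combination of the $x$'s and $\xi$'s as a vector, with these variables as an orthonormal basis. The loss is then the squared distance between $r^i_t$ and $q^i_t$. Let $\Pi^i_t$ be the orthogonal projection onto the span $\mathcal I^i_t$ of agent $i$'s observations. The following lemma is standard.

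**Lemma 1.** *Fully Bayesian agents follow a linear rule, with $r^i_t=\Pi^i_tq^i_t$. Their loss is $\lambda^i_t=\bar\pi^i_t-\pi^i_t$. Each of agent $i$'s own signals to date has coefficient one in $r^i_t$.*

Thus a Bayesian agent's loss is her shortfall in precision, measured in signals.

**Example 1.** *Three agents form a triangle and follow the local procedure. All signals equal zero. In period 0, agent 1 hears $\varepsilon$ instead of $0$ from agent 2. No other error ever occurs.*

Agent 1 reports $\varepsilon$ in period 1, and she expects both neighbors to do the same. They report $0$, so she infers that each has received a signal $-\varepsilon$. Meanwhile they take her report to be news. Her reports in periods $1,2,3,\dots$ are $\varepsilon,-\varepsilon,3\varepsilon,-5\varepsilon,11\varepsilon,\dots$, and theirs are the same with a lag of one period. ⋄

## 3 Main properties of the local procedure

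**Proposition 1.** *Let $\varepsilon>0$. Under the local procedure,*
$$\lambda^i_t=\varepsilon^2\sum_j\sum_{h\in N_j}\ \sum_{m=1}^{t-d(ij)}\left(\frac{1-(1-k_{jh})^m}{k_{jh}}\right)^2.\tag{2}$$

*(1) In a tree, $\lambda^i_t\le n^2\varepsilon^2t$, and every posterior mean converges to $s$ almost surely.*

*(2) If $\omega\ge3$, then $\lambda^i_t$ is of exact order $\varepsilon^2(\omega-1)^{2t}$ for large $t$. Almost surely, every agent's posterior mean tends to infinity in absolute value and eventually changes sign every period.*

Intuitively, a mishearing inside a group of size $k$ acts like a stream of false signals received by the listener, each $-(k-1)$ times the last. The quilt delivers these signals to everyone, just as it delivers real ones. A single triangle therefore destroys learning in the entire network.

## 4 Bayesian learning outcomes with misheard reports

The agents in Section 3 ignore the noise. We now allow them to respond to it.

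### 4.1 Trees guarantee robust learning

**Proposition 2.** *In a tree, fully Bayesian agents have loss $\lambda^i_t\le n^2\varepsilon^2t$.*

Each agent has a close approximation to what a neighbor has learned from her, and can subtract it from his report. On each link, the variance of the resulting error grows by at most $\varepsilon^2$ per period.

### 4.2 When robust learning is impossible

**Proposition 3.** *Consider a social quilt with $\omega\ge3$, and let $1<\gamma<\omega-1$. There exist $\delta>0$ and $c$, depending only on the network and $\gamma$, with the following property. For every $\varepsilon\in(0,1)$ and every linear rule, every run of at least*
$$c+\frac{\log(1/\varepsilon)}{\log\gamma}$$
*consecutive periods contains a period in which some agent's loss exceeds $\delta$.*

The rate is sharp. By (2), the local procedure keeps all losses below any fixed level for the first $\log(1/\varepsilon)/\log(\omega-1)-O(1)$ periods.

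To see why sophistication does not help, return to the triangle and add $\varepsilon(-2)^t$ to every agent's period-$t$ signal. Every strongly Bayesian report then moves by exactly $\varepsilon$, in every period. An exponentially growing change in the signals is thus almost invisible in the reports.

The proof shows that any linear rule close to the benchmark has a similar hidden direction. It also shows that a mishearing affects reports through the inverse of the map from signals to reports. The hidden direction makes this inverse exponentially large.

**Corollary 1.** *For a social quilt, the following are equivalent: (a) it is a tree; (b) under the local procedure, $\max_i\max_{t\le1/\varepsilon}\lambda^i_t\to0$ as $\varepsilon\to0$; (c) the same limit holds for fully Bayesian agents; (d) it holds for some linear rules, which may depend on $\varepsilon$.*

## 5 The cost of mishearing in a complete network

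Let the network be complete, with $n\ge3$. A linear rule is *anonymous* if
$$r^i=Fx^i+G\sum_{j\ne i}\hat r^{ij}\quad\text{for all }i.\tag{3}$$
Here $r^i$ and $x^i$ are sequences indexed by time, the matrix $F$ is lower triangular, and $G$ is strictly lower triangular. The rule is *echo-free* if $x^i_\tau$ has coefficient one in $r^i_t$ whenever $\tau\le t$. That is, each agent counts her own signals exactly once, after allowing for what returns to her through others.

The local procedure has both properties. So do fully Bayesian agents, by symmetry and Lemma 1. Under an anonymous rule, all agents have the same loss $\lambda_t$.

### 5.1 Recurrent losses

**Proposition 4.** *Let $1<\gamma<n-1$ and $\varepsilon\in(0,1)$. Under any anonymous, echo-free linear rule, and in particular for fully Bayesian agents, every run of more than $1+\log(2n/\varepsilon)/\log\gamma$ consecutive periods contains a period in which*
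$$\lambda_t>\Lambda:=\frac{(n-1-\gamma)^2}{n-1}\cdot\frac{\gamma-1}{\gamma+1}.$$

The committee in the Introduction has $n=100$, $\varepsilon=10^{-6}$ and $\gamma=10$. In general, $\gamma=\sqrt n$ gives $\Lambda=n-O(\sqrt n)$. Only $n-1$ signals reach an agent from others in each period. Hence Bayesian agents in a large group recurrently lack almost a full period's information, however small the noise.

### 5.2 The best stationary rule

An anonymous rule is *stationary* if $F_{t\tau}$ and $G_{t\tau}$ depend only on $t-\tau$. Its loss has the form $\lambda^0_t+\varepsilon^2\nu_t$, where neither $\lambda^0_t$ nor $\nu_t$ depends on $\varepsilon$ and both are nondecreasing. Call $\lim_t\lambda^0_t$ the *steady-state loss*. Call the rule *stable* if $\limsup_t\nu_t^{1/t}\le1$, so that noise is not amplified exponentially. The local procedure has zero steady-state loss but is unstable. The next result gives the exact price of stability.

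**Proposition 5.** *Among stable, stationary, anonymous, echo-free linear rules, the infimum of the steady-state loss is*
$$\lambda^*_n=\frac{n^2}{4(n-1)}\Big(1+2\ln\frac n2\Big)-(n-1).$$
*It is approached by rules with $\nu_t=O(t)$.*

For large $n$ we have $\lambda^*_n\sim\frac12n\ln n$. The group is in effect $\frac12\ln n$ periods behind, although everyone hears everyone. Intuitively, a signal enters the group's total report with weight one and must eventually have weight $n$. Raising the weight in a single step creates the hidden direction of Section 4.2. A stable rule must take about $\frac12\ln n$ steps.

**Example 2.** *Comparison with a star.* For $n=100$, the formula gives $\lambda^*_n\approx124$. Now delete all links except those of one agent, and let everyone use the local procedure. This is stable by Proposition 1. As $\varepsilon\to0$, a peripheral agent lacks only $n-2=98$ signals relative to the complete network's benchmark, and the center lacks none. ⋄

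## 6 Extensions and discussions

We keep the complete network with $n\ge3$, and drop first stationarity and then anonymity.

### 6.1 Pausing to average

Fix $m\ge2$. Agent $i$ reports $r^i_t=b^i_t+p^i_t$, where $b^i_0=0$ and $p^i_0=x^i_0$. Periods $m,2m,\dots$ are *pauses*. She updates by
$$\big(b^i_{t+1},\,p^i_{t+1}\big)=\begin{cases}\Big(\frac1n\sum_j\hat r^{ij}_t,\ \ \frac{n-1}{n}p^i_t+x^i_{t+1}\Big)&\text{if }t+1\text{ is a pause},\\[4pt] \Big(\sum_j\hat r^{ij}_t-(n-1)b^i_t,\ \ x^i_{t+1}\Big)&\text{otherwise.}\end{cases}$$
In a pause, the agents reconcile their versions of the old information by averaging.

**Proposition 6.** *This rule is anonymous and echo-free. Outside pauses its loss is at most $\varepsilon^2\big(t+(n-1)^{2m}\big)$. In a pause, its loss exceeds this bound by less than $n-1$.*

Take $m$ to be any fixed fraction, less than one, of $\log(1/\varepsilon)/\log(n-1)$. Over horizons $t\le1/\varepsilon$, the loss outside pauses then vanishes with $\varepsilon$. So Proposition 4 is asymptotically sharp in both the size and the frequency of the losses.

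### 6.2 One contrarian

Let $c_j=1$ for $j<n$ and $c_n=-(n-2)$. Starting from $b^i_0=0$, let
$$r^i_t=b^i_t+x^i_t/c_i,\qquad b^i_{t+1}=\sum_jc_j\hat r^{ij}_t .$$
Agent $n$ reverses her newest signal when she speaks. This allows everyone to cancel the old information using current reports alone.

**Proposition 7.** *Under this rule, every agent's private estimate satisfies $\operatorname{Var}(b^i_t+x^i_t-q^i_t\mid s)\le2n^3\varepsilon^2t$. All agents except agent $n$ report this estimate. Agent $n$'s loss is at most $4+2n^3\varepsilon^2t$.*

Thus "some agent" in Proposition 3 cannot be replaced by "every agent." Moreover, sincere reporting is costly even when interests are aligned. In a complete network, one agent's misreporting spares everyone the losses of Proposition 4.

### 6.3 Concluding remarks

Among social quilts in the normal-linear model, only trees keep strongly Bayesian reports robust to private noise. Our lower bounds rely on fresh signals in every period and on linear rules. They do not cover nonlinear codes, and we have not studied finite signal spaces. For fully Bayesian agents we show that large losses recur, but we do not determine the losses between those dates. In particular, we do not know whether they ever reach the order $n\ln n$ of Proposition 5.

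## Appendix: Proofs

**Proof of Lemma 1:** Suppose that all reports before period $t$ are linear. Let $S$ be the sum of all agents' signals through some date no earlier than $t$. Let $y_1,\dots,y_l$ be an orthonormal basis of $\mathcal I^i_t$. Given $s$, the $y_k$ are independent normal variables with mean $s\langle y_k,S\rangle$ and variance one. Up to a term free of $s$, the log-likelihood is therefore
$$s\,\Pi^i_tS-\tfrac12s^2\|\Pi^i_tS\|^2.$$
Hence $r^i_t=\Pi^i_tS$ and $\pi^i_t=\|r^i_t\|^2$.

The signals in $S-q^i_t$ cannot have reached agent $i$, so $\Pi^i_tS=\Pi^i_tq^i_t$. Pythagoras' theorem gives the loss. Finally, $q^i_t-r^i_t$ is orthogonal to $x^i_\tau\in\mathcal I^i_t$ for each $\tau\le t$. ∎

For the next proofs, identify a sequence $(y_t)$ with the series $\sum_ty_tu^t$. Then $q=Mx$, where $M_{ij}(u)=u^{d(ij)}/(1-u)$. Define a matrix $H(u)$ by
$$(Hy)^i=(1-u)y^i-\sum_{j\in N_i}\frac{u(y^j-uy^i)}{1+(k_{ij}-1)u}.$$
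The following identity restates Proposition 4(1) of Li and Tan (2016).

**Lemma 2.** *$HM=I$.*

**Proof:** Fix $m$ and let $y^i=u^{d(im)}$. If $i$ is the member of a group closest to $m$, that group contributes nothing to the sum over $N_i$. Hence $(Hy)^m=1-u$. If $d(im)=d\ge1$, then by Q exactly one group remains. With $k$ its size, it contributes
$$\frac{u\big[(u^{d-1}-u^{d+1})+(k-2)(u^d-u^{d+1})\big]}{1+(k-1)u}=(1-u)u^d.$$
So $(Hy)^i=0$. ∎

**Proof of Proposition 1:** For a group $C\ni i$ of size $k$, the second equation in (1) gives
$$\big(1+(k-1)u\big)b^{iC}=u\Big(r^i+\sum_{j\in C\setminus i}\hat r^{ij}\Big).$$
Therefore
$$\sum_{j\in C\setminus i}(\hat r^{ij}-b^{iC})=\sum_{j\in C\setminus i}\frac{\hat r^{ij}-ur^i}{1+(k-1)u}.$$
Substituting into the first equation of (1) yields $Hr=x+\phi$, where
$$\phi^j=\varepsilon\sum_{h\in N_j}\frac{u\,\xi^{jh}}{1+(k_{jh}-1)u}.$$
By Lemma 2, $r-q=M\phi$. The coefficient of $\xi^{jh}_\tau$ in $r^i_t$ is thus $\varepsilon\big(1-(1-k_{jh})^m\big)/k_{jh}$ if $m=t-\tau-d(ij)\ge1$, and zero otherwise. This proves (2).

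(1) In a tree there are $2(n-1)$ pairs $(j,h)$, and every term in (2) is $0$ or $1$. This gives the bound. The error $r^i_t/\bar\pi^i_t-s$ is centered normal with variance $O(1/t)$, so it tends to zero almost surely by the Borel–Cantelli lemma.

(2) The order of the loss is immediate from (2). Let
$$Y^i=-\frac\varepsilon\omega\sum_{(j,h):\,k_{jh}=\omega}\ \sum_{\tau\ge0}(1-\omega)^{-\tau-d(ij)}\xi^{jh}_\tau .$$
This is a nondegenerate normal variable. The mean and variance of $(1-\omega)^{-t}r^i_t-Y^i$ decay geometrically. So $(1-\omega)^{-t}r^i_t\to Y^i\ne0$ almost surely, while $\bar\pi^i_t$ grows only linearly. ∎

**Proof of Proposition 2:** Fix a finite horizon. Deleting a link $ij$ splits the tree into $i$'s side and $j$'s side. Let $S^{ji}$ be the sum of the signals on $j$'s side. Let $\mathcal P^{ji}$ be the span of those signals and of the errors, in both directions, on all links with an end on $j$'s side. For fixed $i$, the spaces $\mathcal P^{ji}$, $j\in N_i$, are orthogonal to each other and to $i$'s own signals.

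Each report that $i$ hears from $j$ is a vector in $\mathcal P^{ji}$ plus a combination of $i$'s own earlier reports, which she knows. By induction on $t$, the space $\mathcal I^i_t$ is spanned by her own signals and by vectors that each lie in one $\mathcal P^{ji}$. Hence $\Pi^i_t$ maps each $\mathcal P^{ji}$ into itself.

Define
$$a^{ij}_t=\Pi^i_tS^{ji},\qquad m^{ji}_t=\Pi^j_tS^{ji},\qquad \Delta^{ij}_t=m^{ji}_{t-1}-a^{ij}_t,$$
with all variables equal to zero at negative dates. Note that $\Delta^{ij}_0=0$. By the proof of Lemma 1, $r^j_t=m^{ji}_t+a^{ji}_t$.

The residual $S^{ji}-m^{ji}_t$ is orthogonal to $\mathcal I^j_t$. It also lies in the span of $j$'s own signals and the spaces $\mathcal P^{hj}$ with $h\in N_j\setminus i$, so it is orthogonal to $\mathcal P^{ij}$. Since $\mathcal I^i_{t+1}\subseteq\mathcal P^{ij}+\mathcal I^j_t$, it follows that $a^{ij}_{t+1}=\Pi^i_{t+1}m^{ji}_t$. Thus $\|\Delta^{ij}_{t+1}\|$ is the distance from $m^{ji}_t$ to $\mathcal I^i_{t+1}$. This space contains
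$$\hat r^{ij}_t-m^{ij}_{t-1}=m^{ji}_t-\Delta^{ji}_t+\varepsilon\xi^{ij}_t,$$
and $\xi^{ij}_t$ is orthogonal to $\Delta^{ji}_t$. Therefore $\|\Delta^{ij}_{t+1}\|^2\le\|\Delta^{ji}_t\|^2+\varepsilon^2$, which gives $\|\Delta^{ij}_t\|^2\le\varepsilon^2t$.

Finally,
$$r^i_t=\sum_{\tau\le t}x^i_\tau+\sum_{j\in N_i}\big(m^{ji}_{t-1}-\Delta^{ij}_t\big),\qquad m^{ji}_t=\sum_{\tau\le t}x^j_\tau+\sum_{h\in N_j\setminus i}\big(m^{hj}_{t-1}-\Delta^{jh}_t\big).$$
Expanding away from $i$ expresses $q^i_t-r^i_t$ as a sum of at most $n-1$ terms $\Delta$, all dated $t$ or earlier. The triangle inequality completes the proof. ∎

**Proof of Proposition 3:** Let $\rho=\omega-1$. Choose a non-integer $\beta\in(\gamma,\rho)$ and let $\alpha=\beta/\gamma>1$. The constants $c_1,c_2,\dots$ below, and the requirement that $\delta<1$ be small, depend only on the network, $\alpha$ and $\beta$.

Suppose that all losses are at most $\delta$ in $T+1$ consecutive periods, which we renumber $0,\dots,T$. Set all earlier signals and errors to zero. This only removes terms from the sums of squares that define the losses. Within the run, the rule reads
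$$r^i=F^ix^i+\sum_{j\in N_i}G^{ij}(r^j+\varepsilon\xi^{ij}),$$
with $F^i$ lower triangular and $G^{ij}$ strictly lower triangular. Let $F$ be the block diagonal matrix of the $F^i$, and let $G$ have blocks $G^{ij}$, which are zero unless $j\in N_i$. Signals affect reports through $K=(I-G)^{-1}F$. Write $K=M+E$, where $M$ acts by convolution. Every row of $E$ has Euclidean norm at most $\sqrt\delta$.

For $\kappa>1$, let $|v|_\kappa=\sup_{i,t}\kappa^{-t}|v^i_t|$, and use the same symbol for the operator norm. Call a matrix *causal* if its output at each date depends only on inputs up to that date. By the Cauchy–Schwarz inequality, a causal matrix whose rows have Euclidean norm at most $a$ has operator norm at most $a\sqrt{n/(1-\kappa^{-2})}$.

*Step 1: $|K^{-1}|_\alpha\le c_1/\varepsilon$.* The block $M_{ii}$ takes partial sums, so its inverse takes differences and has norm at most 2. For small $\delta$, therefore, $K_{ii}$ is invertible and $|K_{ii}^{-1}|_\alpha\le4$. Since $F^i$ has the same diagonal as $K_{ii}$, both $F$ and $K$ are invertible.

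Let $Q=K^{-1}=F^{-1}(I-G)$. For $i\ne j$ we have $Q_{ij}=-(F^i)^{-1}G^{ij}$, which vanishes unless $j\in N_i$. If $j\in N_i$, the coefficient matrix of $\xi^{ij}$ in $r^i$ is
$$\varepsilon\big((I-G)^{-1}\big)_{ii}G^{ij}=\varepsilon K_{ii}(F^i)^{-1}G^{ij}=-\varepsilon K_{ii}Q_{ij}.$$
Its rows have norm at most $\sqrt\delta$, so $|Q_{ij}|_\alpha\le c_2/\varepsilon$. The diagonal blocks satisfy
$$Q_{jj}=K_{jj}^{-1}\Big(I-\sum_{i\ne j}K_{ji}Q_{ij}\Big),$$
and $|K|_\alpha\le c_3$. This proves Step 1.

*Step 2: a hidden direction.* Consider sequences indexed by all the integers, and extend $E$ by zero outside the run. Let $M_l$, $l\ge0$, be the Taylor coefficients of $M(u)$. Their entries are $0$ or $1$.

The poles of $H(u)$ lie among the points $-1/(k-1)$, so none is on the circle $|u|=1/\beta$. Its Laurent coefficients on that circle satisfy $\sum_{l\in\mathbb Z}\|H_l\|\beta^{-l}<\infty$. They define a two-sided convolution $\tilde H$ that is bounded in $|\cdot|_\beta$. By Lemma 2, $M\tilde H=I$.

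Let $\mathbf 1_C$ be the indicator vector of a largest group $C$. By Q, the $i$th entry of $M(u)\mathbf 1_C$ is $u^{d(i,C)}(1+\rho u)/(1-u)$, which vanishes at $u=-1/\rho$. Hence
$$v^0_t=\beta^T(-\rho)^{t-T}\mathbf 1_C$$
satisfies $Mv^0=0$, with absolutely convergent sums. Its entries are at most $\beta^t$ in absolute value for $t\le T$.

For small $\delta$, every sequence $y$ satisfies
$$|\tilde HEy|_\beta\le\tfrac13\max_i\max_{0\le t\le T}\beta^{-t}|y^i_t|.$$
The map $w\mapsto-\tilde HE(v^0+w)$ is thus a contraction of the ball $|w|_\beta\le\frac12$. Let $w$ be its fixed point and $v=v^0+w$. Then $(M+E)v=0$. Moreover, $|v^i_t|\le\frac32\beta^t$ for all $t\le T$, and $|v^i_T|\ge\frac12\beta^T$ for $i\in C$.

*Step 3.* Let $v'$ be the restriction of $v$ to the run. For $0\le t\le T$,
$$(Kv')_t=-\sum_{\tau<0}M_{t-\tau}v_\tau .$$
The entries of this vector are at most $3n/(2(\beta-1))$ in absolute value. By Step 1,
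$$\tfrac12(\beta/\alpha)^T\le|v'|_\alpha\le|K^{-1}|_\alpha\,|Kv'|_\alpha\le c_4/\varepsilon .$$
So $T\le\log(2c_4/\varepsilon)/\log\gamma$, and any $c>1+\log(2c_4)/\log\gamma$ has the stated property. ∎

**Proof of Corollary 1:** Propositions 1 and 2 show that (a) implies (b) and (c). Each of these implies (d). Proposition 3 shows that (d) implies (a). ∎

**Preliminaries for Section 5.** Let $\eta^i=\sum_{j\ne i}\xi^{ij}$, and let a bar denote the average over agents. From (3),
$$\bar r=B\bar x+\varepsilon U\bar\eta,\qquad r^i-\bar r=A(x^i-\bar x)+\varepsilon V(\eta^i-\bar\eta),$$
where
$$B=(I-(n-1)G)^{-1}F,\quad U=(I-(n-1)G)^{-1}G,\quad A=(I+G)^{-1}F,\quad V=(I+G)^{-1}G.$$
Since $(I+G)(B-A)=nGB$ and $(I-(n-1)G)(B-A)=nGA$,
$$nVB=B-A=nUA.\tag{4}$$

Let $\Sigma$ be the partial-sum matrix. The rule is echo-free if and only if
$$B+(n-1)A=n\Sigma.\tag{5}$$
The matrices $A$ and $B$ have the same diagonal, so under (5) we can write $A=I+E$ with $E$ strictly lower triangular. Another agent's signals enter $r^i$ through $(B-A)/n=\Sigma-I-E$, and they enter $q^i$ through $\Sigma-I$. With a subscript $t$ denoting the $t$th row,
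$$\lambda_t=(n-1)\|E_t\|^2+\varepsilon^2\,\frac{n-1}{n}\Big(\|U_t\|^2+(n-1)\|V_t\|^2\Big).\tag{6}$$

**Proof of Proposition 4:** Suppose that $\lambda_t\le\Lambda$ in $T+1\ge2$ consecutive periods, renumbered $0,\dots,T$. Restrict all matrices to these periods. They are lower triangular, so (4) and (5) still hold. By (6),
$$\|E_t\|\le\frac{n-1-\gamma}{n-1}\sqrt{\frac{\gamma-1}{\gamma+1}} .$$
Let $e_0$ be the first unit vector, $v=B^{-1}e_0$, and $\sigma_t=v_0+\dots+v_t$. Then $\sigma_0=1$. For $t\ge1$, by (5), the equation $(Bv)_t=0$ reads
$$\sigma_t=-(n-1)\sigma_{t-1}+(n-1)(Ev)_t .$$

We claim that
$$\sum_{\tau\le t}v_\tau^2\le\frac{\gamma+1}{\gamma-1}\,\sigma_t^2$$
for all $t$. This is clear for $t=0$. If it holds at $t-1$, the Cauchy–Schwarz inequality gives
$$(n-1)|(Ev)_t|\le(n-1-\gamma)|\sigma_{t-1}|,\tag{7}$$
and hence $\sigma_t/\sigma_{t-1}\le-\gamma$. It follows that $|v_t|=|\sigma_t|+|\sigma_{t-1}|\le(1+1/\gamma)|\sigma_t|$. Therefore
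$$\sum_{\tau\le t}v_\tau^2\le\Big[\frac{\gamma+1}{(\gamma-1)\gamma^2}+\frac{(\gamma+1)^2}{\gamma^2}\Big]\sigma_t^2=\frac{\gamma+1}{\gamma-1}\,\sigma_t^2,$$
which proves the claim. In particular, $|\sigma_T|\ge\gamma^T$.

By (4), $nVe_0=e_0-Av$. Using (7),
$$n|V_{T0}|=|v_T+(Ev)_T|\ge|v_T|-|\sigma_{T-1}|=|\sigma_T|\ge\gamma^T.$$
Then (6) gives $n-1>\Lambda\ge\varepsilon^2(n-1)^2\gamma^{2T}/n^3$. So $\gamma^T\le2n/\varepsilon$, and the run has at most $1+\log(2n/\varepsilon)/\log\gamma$ periods. ∎

For Proposition 5, let $H^2$ be the space of power series with square-summable coefficients, with norm $\|\cdot\|$. Integrals are over the unit circle, $d\mu$ is normalized arc length, and $P_a(\zeta)=(1-a^2)/|\zeta-a|^2$ is the Poisson kernel at $a\in[0,1)$.

We use the canonical factorization theorem (Duren 1970, Theorem 2.8) in the following form. If $\psi\in H^2$ has no zero in the open unit disc, then $\log|\psi|$ is integrable on the circle, and there is a finite measure $\sigma\ge0$ such that
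$$\log|\psi(a)|=\int P_a\log|\psi|\,d\mu-\int P_a\,d\sigma\quad\text{for all }a\in[0,1).\tag{8}$$
For $\psi=(1+u)/2$, this holds with $\sigma=0$.

**Lemma 3.** *Let $h\in H^2$ have real coefficients. Suppose that $\psi=1-(1-u)h$ has no zero in the open unit disc and that $\psi(0)=1/n$. Then*
$$\|h\|^2\ge\frac14+\frac12\ln\frac n2 .$$

**Proof:** Let $\varphi=2\psi/(1+u)$. It is positive on $[0,1)$, has $\varphi(0)=2/n$, and satisfies (8) with the same $\sigma$ as $\psi$. Note that
$$P_a(\zeta)-\frac{1-a}{1+a}=\frac{a}{(1+a)^2}\,|1+\zeta|^2P_a(\zeta)\ge0 .$$
Subtract $\frac{1-a}{1+a}$ times (8) at $0$ from (8) at $a$. Drop the term in $\sigma$, and use $\log|\varphi|\le(|\varphi|^2-1)/2$. This gives
$$\log\varphi(a)+\frac{1-a}{1+a}\ln\frac n2\ \le\ \frac{a}{2(1+a)^2}\int P_a\big(4|\psi|^2-|1+\zeta|^2\big)\,d\mu.\tag{9}$$

On the circle, $|\psi|^2=2\operatorname{Re}\psi-1+|1-\zeta|^2|h|^2$ and $a|1-\zeta|^2\le|\zeta-a|^2$. Also, $\int P_a|1+\zeta|^2d\mu=2+2a$. The integral in (9) is therefore at most
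$$8\psi(a)-6-2a+4\,\frac{1-a^2}{a}\,\|h\|^2 .$$

Put $a=1-\theta$ and $\psi(a)=1-y$, and let $\theta\downarrow0$. Since $h\in H^2$, we have $h(a)=o(\theta^{-1/2})$, so $y^2=\theta^2h(a)^2=o(\theta)$. The factor in front of the integral is $\frac18+O(\theta^2)$. Thus (9) becomes
$$-y+\frac\theta2+\frac\theta2\ln\frac n2\ \le\ -y+\frac\theta4+\theta\|h\|^2+o(\theta).$$
Cancel $y$ and divide by $\theta$. ∎

**Proof of Proposition 5:** For a stationary rule, the matrices $A,B,E,U,V$ are power series in $u$, and $\Sigma=1/(1-u)$. Define
$$\psi=\frac{(1-u)B}{n},\qquad h=\frac{1-\psi}{1-u}=\frac{n-1}{n}A,$$
where the last equality is (5). Then $\psi(0)=1/n$. By (6), the steady-state loss is
$$(n-1)\|E\|^2=(n-1)\big(\|A\|^2-1\big)=\frac{n^2}{n-1}\|h\|^2-(n-1).\tag{10}$$

*Lower bound.* We may assume that (10) is finite, so that $A$ and $B$ are holomorphic in the open unit disc. By stability and (6), so is $V$. If $B$ vanished at some point of the disc, then $A$ would vanish there by (4), contradicting (5). So $\psi$ has no zero. Lemma 3 and (10) give the bound $\lambda^*_n$.

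*Upper bound.* Let $\ell=\ln(n/2)$. For $0<\kappa\le1$, define
$$\psi_\kappa(u)=\frac{1+u}{2}\exp\Big(-\ell\,\frac{1-u}{1+\kappa u}\Big),\qquad h_\kappa=\frac{1-\psi_\kappa}{1-u}.$$
Then $\psi_\kappa(0)=1/n$. The fraction in the exponent has nonnegative real part on the disc, so $|\psi_\kappa|\le|1+u|/2$ there.

Let $\kappa<1$. Then $\psi_\kappa$ is holomorphic in a neighborhood of the closed disc. On the closed disc, it vanishes only at $-1$ and equals one only at $1$. Both roots are simple, since $\psi_\kappa'(1)=\frac12+\frac{\ell}{1+\kappa}>0$. Set
$$A=\frac{n\,h_\kappa}{n-1},\qquad B=\frac{n\,\psi_\kappa}{1-u},\qquad G=\frac{B-A}{A+(n-1)B},\qquad F=(1+G)A .$$
Since $A(0)=B(0)=1$, the last two are well-defined power series with $G(0)=0$. They also satisfy $F=(1-(n-1)G)B$. Hence they define a stationary anonymous rule that generates $A$ and $B$, and (5) holds.

By (4), $nV=1-A/B$ and $nU=B/A-1$, where $A/B=(1-\psi_\kappa)/((n-1)\psi_\kappa)$. The only singularity of $V$ on the closed disc is a simple pole at $-1$, and that of $U$ is a simple pole at $1$. Their coefficients are therefore bounded, and $\nu_t=O(t)$.

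The functions $h_\kappa$ are uniformly bounded on the circle: they are uniformly smooth near $1$, and at most $2/|1-\zeta|$ elsewhere. So $\|h_\kappa\|\to\|h_1\|$ as $\kappa\uparrow1$. Since $|\psi_1|=|1+\zeta|/2$ almost everywhere on the circle,
$$\int\frac{|1-\zeta|^2}{|\zeta-a|^2}\,|h_1|^2d\mu=\frac{1}{1-a^2}\int P_a|1-\psi_1|^2d\mu=\frac{1-2\psi_1(a)+(1+a)/2}{1-a^2}.$$
Letting $a\uparrow1$ gives $\|h_1\|^2=\psi_1'(1)-\frac14=\frac14+\frac\ell2$. By (10), the steady-state losses of these rules tend to $\lambda^*_n$. ∎

**Proof of Proposition 6:** Anonymity is clear. Let $S_t$ be the sum of all signals through period $t$, with $S_{-1}=0$. Without noise, the $b^i_t$ have a common value $b_t$, and both updates preserve the identity $b_t+\sum_jp^j_t=S_t$.

Outside pauses, therefore, $b_t=S_{t-1}$ and $r^i_t=q^i_t$. A pause $t$ follows an ordinary period, so
$$r^i_t=q^i_t-\frac{n-1}{n}\sum_{j\ne i}x^j_{t-1}.$$
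Thus the rule is echo-free, and signals contribute $(n-1)^3/n^2<n-1$ to the loss in a pause.

Noise does not affect $p^i_t$. Let $e^i_t$ be its contribution to $b^i_t$. In an ordinary update,
$$e^i_{t+1}=n\bar e_t-(n-1)e^i_t+\varepsilon\eta^i_t,$$
and in a pause $e^i_{t+1}=\bar e_t+\varepsilon\eta^i_t/n$. The average $\bar e_t$ has independent increments of variance at most $\varepsilon^2$. The deviation $e^i_t-\bar e_t$ is independent of the average and is reset at each pause. Its variance is at most
$$\varepsilon^2n\sum_{l=0}^{m-1}(n-1)^{2l}\le\varepsilon^2(n-1)^{2m}.\qquad∎$$

**Proof of Proposition 7:** Write $b^i_t=S_{t-1}+e^i_t$, with $S_t$ as above, so that $b^i_t+x^i_t-q^i_t=e^i_t$ and $e^i_0=0$. Let $w_t=\sum_jc_je^j_t$. Since $\sum_jc_j=1$,
$$e^i_{t+1}=w_t+\varepsilon\sum_{j\ne i}c_j\xi^{ij}_t,\qquad w_{t+1}=w_t+\varepsilon\sum_i\sum_{j\ne i}c_ic_j\xi^{ij}_t .$$
The noise term in the first equation has variance at most $n^2\varepsilon^2$. The one in the second has variance $(n-1)(n-2)(2n-3)\varepsilon^2\le2n^3\varepsilon^2$. Hence $\operatorname{Var}(e^i_t)\le2n^3\varepsilon^2t$.

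Agents $i<n$ report $b^i_t+x^i_t$. Agent $n$'s report differs from $b^n_t+x^n_t$ by $-\frac{n-1}{n-2}x^n_t$. This term is independent of $e^n_t$ and has variance at most $4$. ∎
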